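# Universal Learning in Infinite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Maximal Update Parametrization (μP), the features of an infinitely wide network move during training. What the network can learn as a result has remained largely unknown. We show that it can learn *every* function that has a small circuit. Take a depth-$L$ network on $d$ input bits with Gaussian weights, skip connections, a saturating activation, and a trainable gain before the readout. Train all parameters by SGD at any constant learning rate. If a Boolean circuit with $L$ gates computes the labels, then on any sequence of $T$ inputs the μP limit makes $O(L(d+L)\log(dLT))$ mistakes. The same bound holds for threshold circuits with small weights, where for $L\le d$ no algorithm improves on it by more than the logarithm. For arbitrary labels, SGD competes with the best such circuit. Kernel limits, in contrast, need exponentially many steps even for parities.

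Our bounds hold at every width above an explicit threshold, which is exponential in general. We also prove versions for residual networks, and for multilayer perceptrons whose iid initialization has a sparse component.

## 1 Introduction

Yang and Hu [1] divided the infinite-width limits of SGD into *kernel* limits and *feature learning* limits, and singled out μP among the latter. Their theorem says that features change on some training sequence. As they point out, it says nothing about the quality of those features, and their evidence on that point is experimental. We study the question this leaves open: which functions does a feature learning limit learn, and from how many examples?

**Universal Learning.** The best one could hope for is Occam's razor: any target with a short description is learned from about as many examples as the description has bits. We prove that SGD achieves this for a deep μP network with skip connections (Theorem 4.4 and Corollary 4.6):

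> *The infinite-width network learns every small-weight threshold circuit whose size is at most its depth. It does so on any input sequence, and makes about one mistake per coefficient of the circuit, up to a logarithm.*

The initialization is random and independent of the target. All layers are trained together, on one example at a time, without injected noise or regularization. Nothing is assumed about the input distribution. With a tuned learning rate, nothing need be assumed about the labels either (Theorem 4.5).

**Kernel Limits Are Exponentially Weaker.** Every kernel limit needs exponentially many steps on some parity. The μP limit learns each parity in polynomially many steps. In doing so, it raises the alignment of its feature kernel with the target from at most $2^{-d}$ on average to $1/\mathrm{poly}(d)$ (Theorem 5.1).

**Key Theoretical Idea: Frozen Tickets.** We never solve the equations of the limit. A tiny fraction $\rho$ of the last hidden layer computes the target at initialization, through subnetworks of saturated neurons. We call these subnetworks *tickets*. A ticket passes no gradient, so the rest of the network is independent of its incoming Gaussian weights. As a result most tickets survive, however much the other neurons move. The gain then multiplies their influence at each mistake, so that about $\log(1/\rho)$ mistakes suffice.

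**What We Do Not Show.** Our theorems do not cover the unmodified Gaussian MLP of [1]. They need the gain and exact saturation, which excludes relu and exact tanh. Deep targets also need skip connections or a sparse component in the initialization. The useful feature change that we certify is carried by the gain. We prove that the motion of the other hidden weights is harmless, not that it helps. Finally, the results concern samples and steps, not running time (Section 6).

**Our Contributions**

1. A distribution-free mistake bound for end-to-end SGD against all circuits, uniform over large widths and valid in the μP limit.
2. A lower bound for all algorithms that matches it up to a logarithm.
3. A regret bound for arbitrary labels.
4. An exponential separation between feature learning and kernel limits, both in loss and in the quality of the features.

## 2 Related Works

**Guarantees for Feature Learning Limits.** For one hidden layer, Chizat and Bach [2] show that the mean field flow is globally optimal if it converges. Wei et al. [3] obtain polynomial time at infinite width by continually injecting fresh neurons. Chizat [4] and Telgarsky [5] analyze shallow regimes in which neurons change mass but barely change direction. For deep μP limits, Chen et al. [6] show that features stay linearly independent, so training can only halt at a global minimum. Tsipory et al. [7] bound the training loss of deep networks under Langevin noise. To our knowledge, no earlier result gives a distribution-free guarantee for general circuits in a deep feature learning limit.

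**Universality of Gradient Descent.** Abbe and Sandon [8] show that SGD can emulate any efficient learning algorithm on a network wired and initialized for that algorithm. Their networks have polynomial size. Ours are randomly initialized and far wider, and they learn classes for which no efficient algorithm is believed to exist. Layerwise training learns certain structured circuits and hierarchies [9, 10]. Distribution-free separations from fixed features were recently given in [11, 12]. The latter uses ordinary relu networks on a specially constructed class.

**Lottery Tickets.** The term is due to Frankle and Carbin [13]. Random networks contain good subnetworks [14], and random interpolating networks generalize when a narrow teacher exists [15]. Neither result says that SGD finds the subnetwork. Closest to us, Edelman et al. [16] show for sparse parities that width acts as a parallel search. They suggest that suitable training should select, from few samples, a subnetwork that is already correct at initialization. We prove such a statement for general targets in our models.

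**Multiplicative Updates.** It is known that gradient descent on a product of two parameters resembles a multiplicative update [17, 18]. Our potential arguments adapt the analyses of Halving and Winnow [19] and of Prod [20]. The survival argument is an instance of the leave-one-out method. What we add is that these arguments remain valid inside a deep network whose layers are all being trained.

**Technical Assumptions.** A gain follows almost every normalization layer, and a gain after a squashing function is the Dynamic Tanh layer of [21]. Sparse initialization was used by Martens [22].

## 3 Motivating Example: SGD as the Halving Algorithm

Let $x^L(\xi)\in[-1,1]^n$ be the last hidden layer of any network. Throughout, the output is

$$f(\xi)=\tfrac1n\,v^\top\big(\gamma\odot x^L(\xi)\big),\qquad v_0\sim\mathcal N(0,I_n),\quad \gamma_0=(1,\dots,1). \tag{1}$$

Write $f_t$ and $x_t$ for the output and the last hidden layer at time $t$ on the input $\xi_t$. Write $\chi_t$ for the loss derivative. In μP, SGD makes the updates

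$$v_{t+1}=v_t-\eta\chi_t\,\gamma_t\odot x_t,\qquad \gamma_{t+1}=\gamma_t-\eta\chi_t\,v_t\odot x_t .$$

**Key Observations.** Put $a^\pm=(\gamma\pm v)/2$, and define the *mass* $Q=(\|a^+\|^2+\|a^-\|^2)/n$. Then

$$a^\pm_{t+1,\alpha}=a^\pm_{t,\alpha}\,(1\mp\eta\chi_t x_{t,\alpha}). \tag{2}$$

Square and sum, using $\gamma_\alpha v_\alpha=(a_\alpha^+)^2-(a_\alpha^-)^2$ and $|x_{t,\alpha}|\le1$. This gives

$$Q_{t+1}\le(1+\eta^2\chi_t^2)\,Q_t-2\eta\chi_tf_t. \tag{3}$$

Both relations hold whatever the hidden layers do.

For intuition, let $\eta=1$ and update only on mistakes, with $\chi_t=-y_t$. By (3), each update at most doubles the total mass. By (2), it quadruples $(a^+_\alpha)^2$ whenever $x_{t,\alpha}=y_t$. Suppose the coordinates $a^+_\alpha$ of neurons that are always right carry a fraction $\rho$ of the initial mass. After $m$ mistakes we have $4^m\rho\le2^m$, so $m\le\log_2(1/\rho)$.

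Without the gain, $v_\alpha$ would move by only $1$ per step, and these neurons would need about $1/\rho$ steps to affect the output. It remains to show that neurons which are always right exist in a deep network whose features keep changing.

## 4 Universal Learning

### 4.1 Networks and Targets

Inputs lie in $\{\pm1\}^d$ with $d\ge2$, and labels lie in $\{\pm1\}$.

**Assumption 4.1.** The activation $\phi:\mathbb R\to[-1,1]$ is Lipschitz, and for some $R>0$ it satisfies $\phi(z)=\operatorname{sign}(z)$ whenever $|z|\ge R$. The loss is $\psi(yf)$, where $\psi\ge0$ is convex, nonincreasing and 1-Lipschitz, with $\psi(0)\le1$ and $\psi'\le-1/2$ on $(-\infty,0]$.

Hard tanh qualifies, as does any smooth saturating function that agrees with tanh on a long interval. The logistic and hinge losses qualify. At kinks, we fix a value of $\phi'$ and a subgradient $\psi'$.

**Definition 4.2 (Networks).** Each network has $L$ hidden layers $x^l=\phi(h^l)\in\mathbb R^n$ and the output (1).

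- The *skip network* has
$$h^l=W^lx^{l-1}+U^l\xi+\sum_{1\le j<l}s^{lj}\odot x^j+b^l,$$
with the first term absent for $l=1$.
- The *ResNet* has $h^1=U\xi+b$ and $h^l=h^{l-1}+L^{-1/2}W^lx^{l-1}$.
- The *MLP* has $h^l=W^lx^{l-1}+b^l$, with $x^0=\xi$.

All initial entries are independent. In the first two networks, entries of $W^l$ are $\mathcal N(0,1/n)$, and entries of $U,s,b$ are $\mathcal N(0,\sigma^2)$ for some $\sigma\in(0,1]$.

In the MLP, biases are $\mathcal N(0,1)$. A matrix with $m$ columns has entries $m^{-1/2}Z+\beta Z'$, where $Z,Z'\sim\mathcal N(0,1)$ and $\beta\sim\mathrm{Bernoulli}(1/m)$ are independent.

We train every parameter by SGD with batch size 1. The learning rate is $\eta$ for the matrices $W^l$ with $l\ge2$, and $\eta n$ for everything else. This is the μP scaling for general architectures [1, Appendix C].

**Definition 4.3 (Targets).** A *threshold circuit* is a sequence of gates. Each gate is the sign of an affine function, with integer coefficients, of the input and the earlier gates. This function must be nonzero on every input. The last gate is the output. The *weight* $w$ is the sum of the squares of all coefficients, including the constant terms.

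A *formula of depth $L$* is a circuit whose gates form a tree on levels $1,\dots,L$. Gates on level 1 read only the input, and every other gate reads only the level below.

Let $\mathcal C_k$ be the set of functions computed at *cost* at most $k$, where cost is defined as follows.

| Network | Targets | Cost |
|---|---|---|
| Skip | threshold circuits with $L$ gates | $L(d+L)+w/\sigma^2$ |
| ResNet | single gates | $d+w/\sigma^2$ |
| MLP | formulas of depth $L$ | $w$ |

*Examples.* An AND or OR of two possibly negated bits has weight 3, and a gate that copies a bit has weight 1. So for the skip network with $\sigma^2\ge1/(d+L)$, every Boolean circuit with at most $L$ gates has cost at most $4L(d+L)$.

For the MLP, a circuit can be unfolded into a tree. This gives polynomial cost to every function in $\mathsf{TC}^0$ at a constant depth, and to every function in $\mathsf{NC}^1$ at logarithmic depth.

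### 4.2 Main Results

For $T\ge1$ and $0<\delta\le1/2$, put

$$\Lambda(k,T,\delta)=Ck\log(kdLT/\delta),$$

where $C$ is a large constant that depends only on $R$. The training sequence $(\xi_t,y_t)_{0\le t<T}$ is arbitrary but fixed, and probabilities refer to the initialization.

A *mistake* is a time at which $y_tf_t\le0$. Let $q_t=-\psi'(y_tf_t)\in[0,1]$, so that $\chi_t=-y_tq_t$.

**Theorem 4.4 (Universal Learning).** *Consider any of the three networks and any $\eta>0$. Suppose that $y_t=g(\xi_t)$ for some $g\in\mathcal C_k$ and all $t$. Let $\Lambda=\Lambda(k,T,\delta)$ and $n\ge e^\Lambda$. With probability at least $1-\delta$,*

$$\#\{\text{mistakes}\}\ \le\ 2\sum_{t<T}q_t\ \le\ 2(\eta+\eta^{-1})\big(\Lambda+\log(1+\eta)\big).$$

The learning rate does not have to be tuned to $k$ or $T$. The next result allows arbitrary labels and real-valued comparators.

**Theorem 4.5 (Arbitrary Labels).** *Consider any of the three networks. Let $f^*=\sum_{j=1}^Jc_jg_j$, where $g_j\in\mathcal C_k$ and $\sum_j|c_j|\le B$ for some $B\ge1$. Let $\Lambda=\Lambda(k,T,\delta/J)$, $n\ge e^\Lambda$, and $\eta\le\min(1/2,T^{-1/2})$. With probability at least $1-\delta$,*

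$$\sum_{t<T}\psi(y_tf_t)-\sum_{t<T}\psi\big(y_tf^*(\xi_t)\big)\ \le\ \frac{B\Lambda}{\eta}+3\eta^2T^2 .$$

*If $T\ge(B\Lambda)^2$, the choice $\eta=(B\Lambda/T^2)^{1/3}$ gives the bound $4(B\Lambda T)^{2/3}$.*

We note three consequences.

- For the ResNet, $f^*$ is any two-layer threshold network, and the bound grows only logarithmically with $L$.
- For the skip network, the $g_j$ can be the binary digits of a bounded logit. A deep enough skip network therefore competes with any predictor computed by a circuit of polynomial size. This includes finite-precision neural networks of any architecture.
- With the hinge loss, clip $f_t$ to $[-1,1]$ and predict a random sign with that mean. The error probability is at most $\psi(y_tf_t)/2$. So the expected error rate is at most that of the best $g\in\mathcal C_k$ plus $2(\Lambda^2/T)^{1/3}$.

### 4.3 The Infinite-Width Limit

**Corollary 4.6.** *Consider the skip network or the ResNet. Suppose that $\phi'$ is Lipschitz and $\psi'$ is continuous. Then $f_t(\xi)$ converges almost surely to a deterministic $\mathring f_t(\xi)$ as $n\to\infty$.*

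*The limit satisfies the inequalities of Theorems 4.4 and 4.5, with $\delta=1/2$, for every training sequence and comparator allowed there.*

*If the examples are iid and $\tau$ is uniform on $\{0,\dots,T-1\}$, the same bounds divided by $T$ apply to the expected test error and the expected excess test loss of $\mathring f_\tau$, respectively.*

### 4.4 In What Sense Is SGD Optimal?

**Proposition 4.7.** *Consider either of the following cases:*

1. *the skip network with $\sigma=1$, $d\ge5$, $3\le L\le d$ and $k=3Ld$;*
2. *the MLP with an integer $k$ such that $2L+4\le k\le d$.*

*For every randomized online algorithm, there is a sequence of length at most $k$, labeled by a member of $\mathcal C_k$, on which it makes at least $k/192$ mistakes in expectation.*

On such sequences, SGD with $\eta=1$ makes $O(k\log d)$ mistakes. So in these cases, unlimited computation improves on SGD by at most a factor $O(\log d)$.

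## 5 Feature Learning Limits vs Kernel Limits

In a kernel limit [1, Definition 3.7], the function evolves as

$$f_{t+1}(\xi)=f_t(\xi)-\eta\chi_tK(\xi,\xi_t) \tag{4}$$

for a fixed positive semidefinite kernel $K$.

In this section $\psi$ is the logistic loss, and $\xi,\zeta$ are independent and uniform on $\{\pm1\}^d$. Define the *risk* and the *alignment*

$$\mathcal R_g(f)=\mathbb E_\xi\,\psi\big(g(\xi)f(\xi)\big),\qquad \mathcal A(K,g)=\mathbb E_{\xi,\zeta}\,g(\xi)K(\xi,\zeta)g(\zeta).$$

The zero function has risk $\log2$. A *parity* is a function $\prod_{i\in S}\xi_i$.

The *feature kernel* $F_t(\xi,\zeta)$ is the limit of $z_t(\xi)^\top z_t(\zeta)/n$, where $z=\gamma\odot x^L$ is the representation seen by the readout. This kernel governs linear transfer learning.

**Theorem 5.1.**

1. *Suppose $K(\xi,\xi)\le\kappa$ for all $\xi$. Then the average of $\mathcal A(K,g)$ over all parities is at most $\kappa2^{-d}$. If $f_0$ has mean zero, there is a parity $g$ such that (4), on any training sequence, satisfies*
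$$\mathbb E\,\mathcal R_g(f_t)\ge\log2-\eta\kappa t\,2^{-d/2}.$$

2. *Consider the μP limit of the skip network with $L=3d$ and $\sigma=1$. For each $\varepsilon\in(0,1/8]$ there are $\eta$ and $T=\tilde O(d^4/\varepsilon^3)$ such that, for every parity $g$, training on uniform examples labeled by $g$ gives $\mathbb E\,\mathcal R_g(\mathring f_\tau)\le\varepsilon$. For $\varepsilon=1/8$, we also have*
$$\max_\xi F_\tau(\xi,\xi)=O(d^2\log d),\qquad \mathbb E\,\mathcal A(F_\tau,g)=\Omega\Big(\frac1{d^2\log d}\Big).$$

Part 1 is the standard orthogonality argument (compare [23]). It applies to $F_0$ with $\kappa=1$. So, for most parities, training improves the alignment of the feature kernel by an exponential factor.

## 6 Computational Considerations

**Large width is unavoidable in general.** Label $T$ distinct inputs by a pseudorandom function with a circuit of polynomial size [24]. For a suitable polynomial $T$, Theorem 4.4 gives $o(T)$ mistakes, whereas truly random labels force about $T/2$. So if pseudorandom functions exist, no polynomial-time procedure has the guarantee of that theorem. The μP limit can therefore be much more powerful than any network we can afford to train.

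**Simple targets need only polynomial width.** At a given width, the MLP learns all formulas with $Ck\log(kdLT/\delta)\le\log n$. For example, any function of $r$ input bits has a depth-2 formula of weight $O(4^r)$, namely its disjunctive normal form. For fixed $r$, $L\ge2$, $\eta$ and $\delta$, such a function is learned with $O(\log(dT))$ mistakes at width $\mathrm{poly}(d,T)$.

## 7 Conclusion

We showed that a feature learning limit can be a universal learner, with a mistake bound that no algorithm substantially improves. The gap between the two kinds of limit in [1] can thus be exponential. The main open question is how much of this power remains in a Gaussian MLP with no gain, no skip connections, and an activation that does not saturate.

## A Proofs of Main Results

We first define tickets, show that they survive training, and count them. We then combine these facts with (2) and (3).

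### A.1 Tickets

A *neuron* is a pair $\nu=(l,\alpha)$. Regard its preactivation $h_\nu$ as a function of $\xi$ and the earlier activations $x$. For the ResNet, this means unrolling:

$$h^l=U\xi+b+L^{-1/2}\sum_{j=2}^lW^jx^{j-1}.$$

The parameters that appear in $h_\nu$ are called *incoming* to $\nu$.

We split the initialization into two independent parts. The *dense part* consists of the matrices $W^l$ in the skip network and the ResNet, and of the summands $m^{-1/2}Z$ in the MLP. The *wiring* is everything else, including $v_0$.

As long as the incoming parameters of $\nu$ have their initial values,

$$h_\nu=P_\nu(\xi,x)+N_\nu(\xi,x), \tag{5}$$

where $P_\nu$ comes from the wiring and $N_\nu$ from the dense part. For fixed $\xi$ and $x$ with entries in $[-1,1]$, the variable $N_\nu(\xi,x)$ is a centered Gaussian of variance at most 1. This holds in all three networks.

**Definition A.1.** A *ticket for $g$ with margin $M$* is a set $I$ of neurons, together with functions $g_\nu:\{\pm1\}^d\to\{\pm1\}$ for $\nu\in I$, satisfying three conditions.

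1. No parameter is incoming both to a neuron in $I$ and to a neuron outside $I$.
2. For $\nu\in I$, the function $P_\nu$ involves only $\xi$ and neurons in $I$. After substituting $x_\mu=g_\mu(\xi)$ for $\mu\in I$, we have $g_\nu(\xi)P_\nu\ge M$ for all $\xi$.
3. The set $I$ contains a *root* $\nu=(L,\alpha)$ with $g_\nu=g$ and $v_{0,\alpha}\ge0$.

Whether a set is a ticket depends only on the wiring. A ticket *survives* if, at every time $t<T$, its root has activation $g(\xi_t)$ on the input $\xi_t$.

### A.2 Tickets Survive Training

**Lemma A.2.** *Condition on the wiring. Let $I$ be a ticket with margin $R+\theta$, where $\theta>0$. Then $I$ survives with probability at least $1-|I|Te^{-\theta^2/2}$.*

*Proof.* Define the *pinned network* by replacing $x_\nu=\phi(h_\nu)$ with $x_\nu=g_\nu(\xi)$ for all $\nu\in I$. Train it by the same SGD, from the same initialization and on the same sequence. Let $\tilde x_t$ collect its activations in all layers on $\xi_t$ at time $t$.

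By condition 1, the pinned network does not use the parameters incoming to $I$. Hence these parameters are never updated, and $(\tilde x_t)_t$ is independent of the dense entries incoming to $I$.

Given all the other dense entries, $N_\nu(\xi_t,\tilde x_t)$ is therefore a centered Gaussian of variance at most 1 for each $\nu\in I$. By a union bound, with the stated probability,

$$g_\nu(\xi_t)\,N_\nu(\xi_t,\tilde x_t)>-\theta\qquad\text{for all }\nu\in I,\ t<T. \tag{6}$$

We show by induction on $t$ that, on this event, the true and pinned runs coincide. Suppose their parameters agree at time $t$. Then (5) holds in the true network for every $\nu\in I$.

Suppose also that the activations agree in all layers below $l$. Neurons of layer $l$ outside $I$ then agree. For $\nu\in I$ in layer $l$, condition 2 together with (5) and (6) gives $g_\nu(\xi_t)h_\nu>R$. Thus

$$\phi(h_\nu)=g_\nu(\xi_t),\qquad \phi'(h_\nu)=0.$$

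By induction on $l$, the forward passes agree. In backpropagation, the pinned network differs only by omitting the terms that contain a factor $\phi'(h_\nu)$ with $\nu\in I$. These terms vanish, so the parameters agree at time $t+1$. ∎

### A.3 Counting Tickets

**Lemma A.3.** *Let $g\in\mathcal C_k$, $M>0$ and $n\ge k$. Put*

$$\rho=(512\,dk^3)^{-k}\,e^{-(M+1)^2k/2}.$$

*With probability at least $1-ke^{-\rho n/4}$, there are at least $\rho n$ tickets for $g$ with margin $M$ and distinct roots, each with at most $kL$ neurons.*

*Proof.* We use two elementary facts. First, by the Chernoff bound, a binomial variable with mean at least $2u$ is below $u$ with probability at most $e^{-u/4}$. Second, if $Z\sim\mathcal N(0,\sigma^2)$ and $0<\epsilon\le1/2$, then

$$\Pr(|Z-u|\le\epsilon\sigma)=e^{-u^2/2\sigma^2}\int_{-\epsilon}^{\epsilon}\frac{e^{-z^2/2}}{\sqrt{2\pi}}\cosh(uz/\sigma)\,dz\ \ge\ \frac\epsilon2\,e^{-u^2/2\sigma^2}. \tag{7}$$

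Note also that the argument of a gate is a nonzero integer. Suppose we multiply its coefficients by $M+1$ and then perturb them by at most 1 in $\ell_1$ norm. The new argument has the same sign, and its absolute value is at least $M$.

**Skip network and ResNet.** For each $\alpha$, consider the set $I_\alpha=\{(l,\alpha):l\le L\}$. It satisfies condition 1.

In the skip network, assign gate $l$ to neuron $(l,\alpha)$. The coefficients of that gate correspond to $U^l_{\alpha\cdot}$, $(s^{lj}_\alpha)_{j<l}$ and $b^l_\alpha$. In the ResNet, assign the single gate to every neuron of $I_\alpha$. Its coefficients correspond to $U_{\alpha\cdot}$ and $b_\alpha$.

In both cases at most $k$ wiring entries are involved, $k\ge2$, and $w/\sigma^2\le k$. The set $I_\alpha$ is a ticket if $v_{0,\alpha}\ge0$ and each of these entries is within $\sigma/k$ of $M+1$ times its coefficient. By (7), this has probability at least

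$$\tfrac12(2k)^{-k}e^{-(M+1)^2k/2}\ge2\rho.$$

These events are independent over $\alpha$, so the Chernoff bound finishes this case.

**MLP.** Here condition 1 always holds. Call an entry with $\beta=1$ a *wire*.

Let the formula have weight $w\le k$. It has at most $w$ gates and at most $w$ nonzero coefficients. To each gate $G$ on level $l$, assign its own block of $\lfloor n/w\rfloor\ge n/(2w)$ neurons in layer $l$.

We define sets $A_G$ and numbers $\rho_G$ from the bottom up. For an input coordinate $i$, let $A_i=\{i\}$ and $\rho_i=1/d$. Now let $G$ read $G_1,\dots,G_j$, and let $w_G$ be its weight. Let $A_G$ consist of the neurons in the block of $G$ such that:

- the neuron has exactly $j$ incoming wires, one from each of the disjoint sets $A_{G_i}$;
- the values $Z'$ on these wires, and the bias, are within $1/(2w)$ of $M+1$ times the corresponding coefficients of $G$;
- if $G$ is the output gate, then $v_{0,\alpha}\ge0$.

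Put

$$p_G=(4w)^{-(j+1)}e^{-(M+1)^2w_G/2},\qquad \rho_G=\frac{p_G}{32w}\prod_{i=1}^j\rho_{G_i}.$$

Let $m$ be the number of columns of $W^l$. Condition on the lower layers, and suppose that $|A_{G_i}|\ge\rho_{G_i}m$ for all $i$. The first requirement has probability

$$\Big(1-\frac1m\Big)^{m-j}\prod_i\frac{|A_{G_i}|}m\ \ge\ \frac14\prod_i\rho_{G_i}.$$

Given the first, the second has probability at least $p_G$ by (7). The third has probability at least $1/2$.

So $|A_G|$ is binomial with mean at least $2\rho_Gn$. Hence $|A_G|\ge\rho_Gn$ except with probability $e^{-\rho_Gn/4}$.

Because the formula is a tree, each gate contributes its factor at most once when we expand $\rho_G$. Therefore, for every gate $G$,

$$\rho_G\ge d^{-w}(32w)^{-w}(4w)^{-2w}e^{-(M+1)^2w/2}\ge\rho .$$

A union bound over the gates gives the stated probability.

Finally, start from any neuron in the set of the output gate and follow its wires downward. This selects one neuron for each gate. Since $(j+1)/(2w)\le1$ at every gate, these neurons form a ticket with margin $M$. ∎

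**Proposition A.4.** *Let $g\in\mathcal C_k$, $\Lambda=\Lambda(k,T,\delta)$ and $n\ge e^\Lambda$. For any labels and any $\eta$, the following holds with probability at least $1-\delta$. We have $Q_0\le2$, and*

$$Q_T\ \ge\ \tfrac14e^{-\Lambda/2}\prod_{t<T}\big(1-\eta\chi_tg(\xi_t)\big)^2. \tag{8}$$

*Proof.* Take $\theta=\sqrt{2\log(6kLT/\delta)}$ and $M=R+\theta$. If $C$ is large enough, then $\rho\ge e^{-\Lambda/2}$. Thus $\rho n\ge e^{\Lambda/2}$, and Lemma A.3 fails with probability at most $\delta/3$.

Condition on a wiring for which that lemma succeeds, and fix the tickets it provides. By Lemma A.2, each one fails to survive with probability at most $\delta/6$. By Markov's inequality, more than half of them fail with probability at most $\delta/3$. This step does not require the tickets to be independent.

By Chebyshev's inequality, $Q_0=(1+\|v_0\|^2/n)/2$ exceeds 2 with probability at most $1/(2n)\le\delta/3$.

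Outside these three events, at least $\rho n/2$ roots survive. After enlarging $C$, we may assume that $\rho/2\ge e^{-\Lambda/2}$. Each surviving root $\alpha$ has $a^+_{0,\alpha}\ge1/2$ and $x_{t,\alpha}=g(\xi_t)$ for all $t<T$. Applying (2) to these coordinates gives (8). ∎

### A.4 Putting Everything Together

By convexity,

$$-\chi_tf_t=q_ty_tf_t\le\psi(0)-\psi(y_tf_t)\le1.$$

So when $Q_0\le2$, induction on (3) gives

$$Q_t\le(2+2\eta t)\prod_{s<t}(1+\eta^2q_s^2). \tag{9}$$

**Proof of Theorem 4.4.** Work on the event of Proposition A.4. Here $-\chi_tg(\xi_t)=q_t$. Comparing (8) with (9),

$$\prod_{t<T}\frac{(1+\eta q_t)^2}{1+\eta^2q_t^2}\ \le\ 8(1+\eta T)e^{\Lambda/2}\ \le\ (1+\eta)e^{\Lambda}.$$

For $q\in[0,1]$, we have

$$\frac{(1+\eta q)^2}{1+\eta^2q^2}\ \ge\ 1+\frac{2\eta q}{1+\eta^2}\ \ge\ \exp\Big(\frac{\eta q}{1+\eta^2}\Big),$$

because $\log(1+u)\ge u/2$ on $[0,1]$. Taking logarithms bounds $\sum_tq_t$ as claimed. Each mistake has $q_t\ge1/2$ by Assumption 4.1. ∎

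**Proof of Theorem 4.5.** The class $\mathcal C_k$ is closed under negation, so we may assume that all $c_j\ge0$. Apply Proposition A.4 to each $g_j$ with failure probability $\delta/J$.

Since $\eta^2T\le1$, inequality (9) gives

$$Q_t\le\bar Q:=2e(1+\eta T)\qquad\text{for }t\le T. \tag{10}$$

Summing (3) over $t$ gives

$$2\eta\sum_t\chi_tf_t\le2+\eta^2T\bar Q.$$

Next, take logarithms in (8), and use $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$. For each $j$, this gives

$$-2\eta\sum_t\chi_tg_j(\xi_t)\le\Lambda/2+\log(4\bar Q)+2\eta^2T\le\Lambda .$$

By convexity, the regret is at most

$$\sum_t\chi_t\big(f_t-f^*(\xi_t)\big)\le\frac{2+B\Lambda}{2\eta}+e\eta T+e\eta^2T^2 .$$

The claimed bound follows from $\eta T\le1/\eta$ and $B\Lambda\ge8$. If $T\ge(B\Lambda)^2$, the stated choice of $\eta$ satisfies $\eta\le T^{-1/2}\le1/2$. Substituting it gives $4(B\Lambda T)^{2/3}$. ∎

**Proof of Corollary 4.6.** We use the following part of the Master Theorem [1, Theorem 7.4]. Consider a computation of fixed length that starts from vectors with iid Gaussian coordinates and uses only these operations:

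- multiplication by independent matrices with iid $\mathcal N(0,1/n)$ entries, or by their transposes;
- coordinatewise pseudo-Lipschitz maps of earlier vectors and scalars;
- coordinate averages of such maps;
- continuous maps of earlier scalars.

Then every scalar in the computation converges almost surely to a deterministic limit.

Training and evaluating either network is such a computation. Indeed, $W^l_t-W^l_0$ is a sum of $t$ outer products of earlier vectors, divided by $n$. Its action on a vector is therefore a linear combination whose coefficients are coordinate averages. All other parameters are finitely many vectors, updated coordinatewise. The maps involved are sums, products and compositions with $\phi$ and $\phi'$, so they are pseudo-Lipschitz. The scalar $\chi_t$ is a continuous function of $f_t$.

Hence $f_t(\xi)$, $Q_t$ and the feature kernel converge. So do $\sum_tq_t$ and the regret, which are continuous functions of the outputs. Each of these two quantities obeys its bound with probability at least $1/2$ for all large $n$, so its deterministic limit obeys the bound too.

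For iid examples, $(\xi_t,y_t)$ is independent of the function $\mathring f_t$. Taking expectations gives the last assertion. ∎

**Proof of Proposition 4.7.** Suppose that $\mathcal C_k$ realizes every labeling of some $N$ points. Present these points once each, with uniformly random labels. Any algorithm makes $N/2$ mistakes in expectation, so it makes at least that many for some labeling.

*Case 1.* Let $r=\lfloor(L-1)/2\rfloor$ and $m=\lfloor d/4\rfloor$. Use $m$ pairs of input coordinates $(\xi_{2i-1},\xi_{2i})$ and $r$ further coordinates $\zeta_1,\dots,\zeta_r$. Fix the remaining coordinates arbitrarily.

The point $(i,j)$ has pair $i$ equal to $(1,1)$ and all other pairs equal to $(1,-1)$. It has $\zeta_j=1$, and its other $\zeta$ coordinates equal $-1$. Given labels $y_{ij}$, define

$$G_j=\operatorname{sign}\Big(1+\sum_iy_{ij}(\xi_{2i-1}+\xi_{2i})\Big),\qquad G_j'=\operatorname{sign}(G_j+\zeta_j-1),$$

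$$g=\operatorname{sign}\Big(r-1+\sum_jG'_j\Big).$$

Every argument is odd, and $g=y_{ij}$ at the point $(i,j)$. After adding at most one copy gate, the circuit has $L$ gates and weight at most $r(2m+5)+r^2\le Ld$. Its cost is thus at most $3Ld=k$, and $N=rm\ge Ld/32=k/96$.

*Case 2.* Take $m=\lfloor(k-L)/2\rfloor\ge k/4$, and use $G_1$ followed by $L-1$ copy gates. This formula has weight $2m+L\le k$, and such formulas realize every labeling of $m$ points. ∎

**Proof of Theorem 5.1.** *Part 1.* Summing over all parities gives $\sum_gg(\xi)g(\zeta)=2^d\,\mathbf 1[\xi=\zeta]$. Hence

$$\sum_g\mathcal A(K,g)=\mathbb E\,K(\xi,\xi)\le\kappa.$$

Choose $g$ with $\mathcal A(K,g)\le\kappa2^{-d}$. The Cauchy–Schwarz inequality for $K$ gives

$$\big|\mathbb E_\xi\,g(\xi)K(\xi,\xi_s)\big|\le\sqrt{\kappa\,\mathcal A(K,g)}\le\kappa2^{-d/2}.$$

Since $|\chi_s|\le1$ and $f_0$ has mean zero, (4) yields $\mathbb E[g(\xi)f_t(\xi)]\le\eta\kappa t2^{-d/2}$. The claim follows from the tangent bound $\psi(u)\ge\log2-u/2$.

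*Part 2.* The product of two bits takes three AND/OR gates. So every parity lies in $\mathcal C_k$ for $k=4L(d+L)=48d^2$.

Take $f^*=Bg$ with $B=\log(2/\varepsilon)$. Then $\mathcal R_g(f^*)\le e^{-B}=\varepsilon/2$. Let $T$ be the least integer with $T\ge512(B\Lambda)^2/\varepsilon^3$, where $\Lambda=\Lambda(k,T,1/2)$. Then $\Lambda=O(d^2\log(d/\varepsilon))$. With the tuned learning rate of Theorem 4.5, Corollary 4.6 gives

$$\mathbb E\,\mathcal R_g(\mathring f_\tau)\le\varepsilon/2+4(B\Lambda)^{2/3}T^{-1/3}\le\varepsilon.$$

Now let $\varepsilon=1/8$. Then $\eta T=(B\Lambda T)^{1/3}=O(\Lambda)$, so $\bar Q=O(d^2\log d)$. Since $(\|v\|^2+\|\gamma\|^2)/n=2Q$, inequality (10) gives $F_t(\xi,\xi)\le2\bar Q$. Applying Cauchy–Schwarz to (1) and letting $n\to\infty$ also gives

$$\big(\mathbb E_\xi\,g(\xi)\mathring f_t(\xi)\big)^2\le2\bar Q\,\mathcal A(F_t,g).$$

By the tangent bound, $\mathbb E[g(\xi)\mathring f_\tau(\xi)]\ge2(\log2-1/8)\ge1$. Jensen's inequality then gives $\mathbb E\,\mathcal A(F_\tau,g)\ge1/(2\bar Q)$. ∎
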